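# Mixing-Free Change Point Localization in Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimator that fits a model on each side of a change point, freezes both, and selects the most likely split. We ask what the Kullback–Leibler divergences between the true and frozen models guarantee on their own when the data are dependent. Suppose that in each epoch the right frozen model has divergence at most $\eta$ and the wrong one has divergence at least $K\le1$. For piece-wise stationary Gaussian vector autoregressions, we prove that the worst-case probability of missing the change point by $\alpha$ or more has exact order $\min\{1,(\alpha K)^{-1/2}+(\eta/K)^{1/2}\}$. The constants do not depend on the dimension, the order, or the mixing time. With a logarithmic factor on the second term, the upper bound also covers unit roots and explosive dynamics. We also treat models fitted to the same series, and give a sharp exact-recovery bound for general Markov models.

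## 1 INTRODUCTION

Time series in economics, climatology, and motion capture are often persistent enough that a regime ends before the process forgets its starting point. A common way to locate a change in such a series is to fit a model to each regime, hold both models fixed, and scan the likelihood over all splits. We call this the *frozen search*. It is the localization step in the method of Wu et al. (2024).

Theorem 1 of Wu et al. bounds the error of this search using four Kullback–Leibler (KL) divergences, from each true model to each frozen model. At confidence $1-\beta$, its radius is proportional to $\log(1/\beta)$. It is stated for Markov time series and contains no mixing time. However, its proof, adapted from Cummings et al. (2018), treats the log-likelihood ratios as independent. This raises a question: *what do the four divergences guarantee when the data really are dependent?*

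There are several obstacles. 1. For general Markov chains they guarantee no bounded radius (Example 1). 2. For Gaussian vector autoregressions (VARs), the main model class of Wu et al., the log-likelihood ratios are unbounded. 3. Without mixing, time averages need not be near their expectations. 4. Early errors involve sums that run backward from the change point, and these are not martingales.

**Our Contribution:** We answer the question for Gaussian VARs, up to absolute constants. The answer has the following properties. **(A) Mixing-free:** With accurate models, a radius of order $1/(K\beta^2)$ suffices, whatever the roots of the autoregression. **(B) Dimension-free:** The constants do not depend on the dimension or the order, and the coefficients, intercept, and noise covariance may all change. **(C) Optimal:** No estimator improves on $1/(K\beta^2)$, even if it knows the true models. **(D) Sharp in the model error:** Freezing inexact models creates an error floor of order $\sqrt{\eta/K}$, which no choice of radius removes.

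### 1.1 Related Work

For independent data, the likelihood estimator goes back to Hinkley (1970). Verzelen et al. (2023) give optimal exponential tails for mean shifts, and Kaul et al. (2021) analyze a plug-in search for high-dimensional means.

For changes in dynamics, the available guarantees assume weak dependence. Safikhani and Shojaie (2022) and Wang et al. (2019) study stable VARs. The constants of Wang et al. depend on the order and on upper and lower bounds for the spectral density. Xu et al. (2024) use the frozen search as a refinement step, under exponentially decaying functional dependence. These works also estimate sparse parameters and the number of changes, which we do not address.

The closest mixing-free statement we know is by Sun et al. (2026). They show that oracle filtering removes the dependence penalty for a mean shift under common, stable dynamics. In that setting the filtered noise is independent. When the dynamics change, the signal itself is a dependent random process.

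Chong (2001) and Pang et al. (2014) derive limit laws for break dates in scalar AR(1) models at or near a unit root. The mechanism of our lower bound, a regressor stuck at a random Gaussian level, is visible in that work. We show that no Gaussian VAR is worse, at any sample size. Replacing mixing by small-ball estimates is an idea from system identification (Simchowitz et al., 2018). To our knowledge, no earlier localization bound is uniform over all Gaussian VARs.

### 1.2 Background

Throughout, $C$ and $c$ are positive absolute constants. Besides the inequalities of Doob and Pinsker, we use four standard facts.

**Gaussian norms.** For any Gaussian vector $X$ and $s,u>0$, diagonalizing the covariance gives
$$\mathbb E e^{-s|X|^2}\le(1+2s\,\mathbb E|X|^2)^{-1/2},\qquad \Pr(|X|^2\le u)\le\big(eu/\mathbb E|X|^2\big)^{1/2}.\tag{1}$$
If $X$ is centered and $2s\,\mathbb E|X|^2<1$, then also $\mathbb Ee^{s|X|^2}\le(1-2s\,\mathbb E|X|^2)^{-1/2}$.

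**Ville's inequality** (Ville, 1939). A nonnegative supermartingale $(W_n)_{n\ge0}$ satisfies $\Pr(\sup_nW_n\ge x)\le\mathbb EW_0/x$.

**Maximal ergodic inequality** (Wiener, 1939). A nonnegative stationary sequence satisfies $\Pr(\sup_n n^{-1}\sum_{t=1}^nf_t\ge x)\le\mathbb Ef_1/x$. This applies in either direction of time.

**Fernique's theorem** (Fernique, 1970). If $X$ is centered Gaussian and a seminorm satisfies $\Pr(\|X\|\le s)\ge3/4$, then $\mathbb E\|X\|^2\le Cs^2$.

## 2 PROBLEM FORMULATION

Let $Y_t\in\mathbb R^d$ and $H_t=(1,Y_{t-1},\dots,Y_{t-p})\in\mathbb R^q$, where $q=dp+1$. A model $\phi=(B,\Sigma)$ with $\Sigma\succ0$ specifies $P_\phi(\cdot|H_t)=\mathcal N(BH_t,\Sigma)$. No stability condition is imposed.

The initial history has an arbitrary, possibly degenerate, Gaussian law. The data follow $\phi_1$ in epoch 1, $1\le t\le\tau$, and $\phi_2$ in epoch 2, $\tau<t\le T$. Given fixed models $\hat\phi_1,\hat\phi_2$, the frozen search returns any
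$$\hat\tau\in\arg\max_{0\le k\le T}\ell(k),\qquad \ell(k)=\sum_{t=1}^k\log\frac{P_{\hat\phi_1}(Y_t|H_t)}{P_{\hat\phi_2}(Y_t|H_t)}.\tag{2}$$

In epoch $i$, we call $\hat\phi_i$ the *right* model and $\hat\phi_{3-i}$ the *wrong* model. Write $D_t(\phi\|\psi)=\mathbb E\,D_{KL}(P_\phi(\cdot|H_t)\|P_\psi(\cdot|H_t))$. We assume that for every $t$ in epoch $i$, $i=1,2$,
$$D_t(\phi_i\|\hat\phi_i)\le\eta,\qquad D_t(\phi_i\|\hat\phi_{3-i})\ge K,\qquad 0<K\le1.\tag{3}$$
Larger divergences are covered by taking $K=1$.

We call an instance *piece-wise stationary* if, within each epoch $i$, the three residuals $Y_t-BH_t$, $B\in\{B_i,\hat B_1,\hat B_2\}$, are jointly distributed as a stretch of a stationary Gaussian sequence. This holds, for example, when each epoch starts from a stationary law of its own model.

**Problem 1.** *For an integer $\alpha\ge1$, determine $\beta^*(\alpha,K,\eta)$, the supremum of $\Pr(|\hat\tau-\tau|\ge\alpha)$ over all piece-wise stationary instances satisfying (3), with $d$, $p$, and $T$ unrestricted.*

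## 3 ACCURACY OF THE FROZEN SEARCH

Our main theorem needs no assumption beyond (3).

**Theorem 1.** *(Upper bound) Under (3), for every integer $\alpha\ge1$,*
$$\Pr(|\hat\tau-\tau|\ge\alpha)\le C\left(\frac1{\sqrt{\alpha K}}+L\sqrt{\frac\eta K}\right),$$
*where $L=1$ for piece-wise stationary instances and $L=\log_2(2T)$ otherwise.*

*Proof.* The main step cuts time into blocks on which the signal is almost determined by the past. Inside such a block, time can be reversed as for independent data. Each slightly longer block carries a fixed amount of evidence, whatever the past was. The full proof is in Section 7.1. □

Both terms are necessary, already in dimension three.

**Theorem 2.** *(Lower bounds) Fix $\alpha\ge1$, $0<K\le1$, and $\eta\ge0$. Each of the following holds for some stable, piece-wise stationary instances with $d=3$ and $p=1$ that satisfy (3).*

*(a) Given any $T\ge2\alpha+2$, every estimator, even one that knows $\phi_1$ and $\phi_2$, misses some $\tau$ by $\alpha$ or more with probability at least $\frac14\arctan\big((\alpha K)^{-1/2}\big)$.*

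*(b) For large $T$, the frozen search misses by $\alpha$ or more with probability at least $\frac12\arctan\sqrt{\eta/K}$.*

*Proof.* See Section 7.2. □

Together, the theorems solve Problem 1:
$$\beta^*(\alpha,K,\eta)\asymp\min\left\{1,\ \frac1{\sqrt{\alpha K}}+\sqrt{\frac\eta K}\right\}.$$

With exact models, the median error is therefore $O(1/K)$ for every Gaussian VAR, as it is for independent data. The worst-case mean error, however, has order $\sqrt{T/K}$ when $T\ge\max(4,1/K)$. To see this, sum Theorem 1 over $\alpha\le T$, and take $\alpha=\lfloor T/4\rfloor$ in Theorem 2(a).

With inexact models, the ratio $\eta/K$ governs the error. A positive margin $K-\eta$, the quantity used by Wu et al., is not enough. At $\eta=K/2$, the worst-case failure probability exceeds $0.3$ at every radius.

Two questions remain.

- **What if the frozen models were fitted to the series being searched?**
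- **What survives outside the Gaussian family?**

## 4 MODELS FITTED TO THE SAME SERIES

We next let $\hat B_1,\hat B_2$ be arbitrary functions of the data, such as fits to clusters of sliding windows. In this section, all four models share a known noise covariance $\Sigma$. Let $\Gamma\succ0$ be a deterministic matrix with $\mathbb EH_tH_t^\top\preceq\Gamma$ for all $t\le T$.

**Theorem 3.** *(Data-dependent models) Suppose $D_t(\phi_i\|\phi_{3-i})\ge K$ throughout epoch $i$, $i=1,2$. Let $\mathcal G$ be the event that $\|\Sigma^{-1/2}(\hat B_i-B_i)\Gamma^{1/2}\|_F^2\le\eta$ for both $i$. Then*
$$\Pr(|\hat\tau-\tau|\ge\alpha,\ \mathcal G)\le C\left(\frac1{\sqrt{\alpha K}}+\big(\sqrt d+\log_2(2T)\big)\sqrt{\frac{q\eta}K}\right).$$

*Proof.* See Section 7.3. □

Dimension and persistence may thus affect how much data the fit requires. They do not affect the radius that a good enough fit achieves.

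## 5 GENERAL MARKOV MODELS

Without Gaussianity, divergences alone are not enough.

**Example 1.** *Let $S_t$ be a stationary chain on $\{0,1\}$ that flips with probability $1/(10T)$. A second coordinate is Bernoulli$(3/4)$ when $t>\tau$ and $S_{t-1}=1$, and Bernoulli$(1/2)$ otherwise. The log-likelihood ratio is bounded, and both divergences between the true models are positive constants. Yet with probability at least $0.45$ we have $S\equiv0$, and then the data carry no information about $\tau$. No radius independent of $T$ achieves $\beta=0.2$, so Theorem 1 of Wu et al. needs an extra hypothesis for Markov data.*

A mixing-free bound for exact recovery does hold if divergence is replaced by overlap. Consider known Markov models on any alphabet, with a history that is stationary for $\phi_1$. Let $\hat\tau$ maximize the likelihood, and let
$$\varepsilon=\mathbb E\int\min\{P_{\phi_1}(y|H),P_{\phi_2}(y|H)\}\,dy,$$
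where $H$ has that stationary law. For independent data, Ville's inequality on each side gives $\Pr(\hat\tau\ne\tau)\le2\varepsilon$. The next theorem gives the exact cost of dependence.

**Theorem 4.** *(Exact recovery) As $\varepsilon\to0$, uniformly over all such models, $\tau$, and $T$,*
$$\Pr(\hat\tau\neq\tau)\le(1+o(1))\,\varepsilon\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*There are finite-state examples with $\varepsilon\to0$ in which every estimator has, for some $\tau$, error probability at least $1-o(1)$ times this bound.*

*Proof.* See Section 7.4. □

## 6 CONCLUSION

For piece-wise stationary Gaussian VARs, the bounds $K$ and $\eta$ on four KL divergences determine the worst-case accuracy of the frozen search. Mixing is not needed for the typical error to be $O(1/K)$. Without it, the price of confidence rises from $\log(1/\beta)$ to $1/\beta^2$, and the models must be accurate to order $K\beta^2$. For non-stationary epochs, $L$ cannot be replaced by a constant (Section 7.2), but we have not determined its exact growth. We also do not claim that the dimension factors in Theorem 3 are sharp.

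## References

T. T.-L. Chong. Structural change in AR(1) models. *Econometric Theory*, 2001.

R. Cummings, S. Krehbiel, Y. Mei, R. Tuo, and W. Zhang. Differentially private change-point detection. *NeurIPS*, 2018.

X. Fernique. Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris*, 1970.

D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 1970.

A. Kaul, S. B. Fotopoulos, V. K. Jandhyala, and A. Safikhani. Inference on the change point in high dimensional time series models via plug in least squares. arXiv:2007.01888; journal version, 2021.

T. Pang, D. Zhang, and T. T.-L. Chong. Asymptotic inferences for an AR(1) model with a change point: stationary and nearly non-stationary cases. *Journal of Time Series Analysis*, 2014.

A. Safikhani and A. Shojaie. Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models. *JASA*, 2022.

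M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

H. Sun, S. Karmakar, and G. Michailidis. Localizing mean shifts in high-dimensional vector autoregressive models. arXiv:2611.16556, 2026.

N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *Annals of Statistics*, 2023.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

D. Wang, Y. Yu, A. Rinaldo, and R. Willett. Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359, 2019.

N. Wiener. The ergodic theorem. *Duke Mathematical Journal*, 1939.

D. Wu, S. Gundimeda, S. Mou, and C. J. Quinn. Unsupervised change point detection in multivariate time series. *AISTATS*, 2024.

H. Xu, D. Wang, Z. Zhao, and Y. Yu. Change point inference in high-dimensional regression models under temporal dependence. *Annals of Statistics*, 2024.

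## 7 MISSING PROOFS

### 7.1 Proof of Theorem 1

Fix an epoch $i$, and let $I_n$ consist of its $n$ time points nearest the change. Thus $I_n=(\tau-n,\tau]$ or $I_n=(\tau,\tau+n]$. All ranges of $n$ are truncated at the length of the epoch.

Let $\lambda_t$ be the log-likelihood ratio of the wrong model to the right model at time $t$. By (2), a miss by $\alpha$ or more on this side implies
$$\sum_{t\in I_n}\lambda_t\ge0\quad\text{for some }n\ge\alpha.\tag{4}$$

Let $\mathcal F_t$ be generated by the data up to time $t$. The innovation $\xi_t=\Sigma_i^{-1/2}(Y_t-B_iH_t)$ is standard Gaussian and independent of $\mathcal F_{t-1}$.

Below, $X_t$ and $X'_t$ are time-invariant linear functions of $H_t$. The vector $X_t$ has at least $d$ coordinates, and we pad $\xi_t$ with zeros to match. Define
$$M(I)=\sum_{t\in I}\langle X_t,\xi_t\rangle,\qquad V(I)=\sum_{t\in I}|X_t|^2,\qquad V'(I)=\sum_{t\in I}|X'_t|^2.$$
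For each real $\theta$, $\exp(\theta M-\theta^2V/2)$ is a supermartingale as the right endpoint of the interval advances.

#### 7.1.1 Technical Lemmas

Let $G$ be a finite-dimensional standard Gaussian vector. An *envelope* is a variable $Z=\sup_j|P_j(G)|$, where the $P_j$ are countably many polynomials of degree at most two. The Euclidean norm of a vector of such polynomials is an envelope. So are sums and maxima of envelopes.

**Lemma 1.** *If $X$ is an affine function of $G$ with $\mathbb E|X|^2>0$, and $Z$ is an envelope, then*
$$\Pr(|X|\le Z)\le C\big(\mathbb EZ^2/\mathbb E|X|^2\big)^{1/2}.$$

*Proof.* Normalize so that $\mathbb E|X|^2=1$, and put $\delta^2=\mathbb EZ^2$. After rotating $X$ and $G$, and enlarging $G$ if needed, the coordinates of $X$ are $\sigma_jg_j+\mu_j$. Here $\sigma_j\ge0$, and the $g_j$ are distinct coordinates of $G$. The weights $\sigma_j^2+\mu_j^2$ sum to one.

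Suppose all weights are at most $1/2$. Then the coordinates split into two independent groups, each of weight at least $1/4$. Applying (1) to each group gives $\Pr(|X|^2\le\delta)\le4e\delta$. Since $\Pr(Z^2>\delta)\le\delta$, the claim follows.

Otherwise, some coordinate $\sigma g+\mu$ has $\sigma^2+\mu^2>1/2$. Write $G=(g,G')$. By equivalence of norms, every univariate quadratic satisfies $|P(x)|\le C(1+x^2)\mathbb E|P(g)|$. Hence $Z\le(1+g^2)Z'$, where $Z'=C\,\mathbb E[Z|G']$ is independent of $g$ and $\mathbb EZ'\le C\delta$. It remains to prove that, for $s>0$,
$$\Pr\big(|\sigma g+\mu|\le s(1+g^2)\big)\le Cs.\tag{5}$$

The event $s(1+g^2)\ge1/4$ has probability at most $8s$. Outside it, the event in (5) gives $|\mu|\le\sigma|g|+1/4$. Since $\sigma+|\mu|\ge1/\sqrt2$, this forces $\sigma(1+|g|)\ge1/3$.

On the shell $j\le|g|<j+1$, the variable $g$ is therefore confined to an interval of length at most $6s(j+2)^3$. Its density there is at most $e^{-j^2/2}$. Summing over $j\ge0$ proves (5). □

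**Lemma 2.** *Suppose $\mathbb E|X_t|^2\ge N>0$ and $\mathbb E|X'_t|^2\le\delta$ throughout the epoch. Then*
$$\Pr\big(\exists n\ge1:V(I_n)\le V'(I_n)\big)\le CL\sqrt{\delta/N},$$
*where $L=1$ if $(X_t,X'_t)$ is a stretch of a stationary Gaussian sequence, and $L=\log_2(2T)$ otherwise.*

*Proof.* An occurrence at an index in $[n,2n]$ implies $V(I_n)\le V'(I_{2n})$. By Lemma 1, this has probability at most $C\sqrt{\delta/N}$. Summing over $n=1,2,4,\dots$ proves the general case.

In the stationary case, work with the two-sided sequence and set
$$Z_t=\max\big\{\sqrt{V'(J)/|J|}:\ J\text{ an interval},\ t\in J,\ |J|\le T\big\}.$$
This is a seminorm of the sequence $X'$. Its value at the mean sequence is at most $\sqrt\delta$.

An average over $J$ is a convex combination of a backward average from $t$ and a forward average from $t+1$. By the maximal ergodic inequality, the seminorm of the centered sequence thus exceeds $\sqrt{8\delta}$ with probability at most $1/4$. Fernique's theorem gives $\mathbb EZ_t^2\le C\delta$.

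Call $t$ *bad* if $|X_t|\le\sqrt2Z_t$. The indicators of bad times are stationary, and by Lemma 1 their mean is at most $C\sqrt{\delta/N}$. If $V(I_n)\le V'(I_n)$, then at least half of the times $t\in I_n$ satisfy
$$|X_t|^2\le2V(I_n)/n\le2Z_t^2,$$
and so are bad. The maximal ergodic inequality, applied to the indicators, finishes the proof. □

**Lemma 3.** *Suppose $\mathbb E|X_t|^2\ge N>0$ throughout the epoch. For every $\gamma>0$,*
$$\Pr\big(\exists n\ge\alpha:M(I_n)\ge\gamma V(I_n)\big)\le\frac C{\gamma\sqrt{\alpha N}}.$$

*Proof.* Replacing $X$ by $\gamma X/6$, we may assume $\gamma=6$. Put $W(I)=\exp(M(I)-6V(I))$.

For an interval $J=(s,s+n]$ in the epoch, write $X_t=\bar X_t+e_t$, where $\bar X_t=\mathbb E[X_t|\mathcal F_s]$. The remainder $e_t$ is linear in $\xi_{s+1},\dots,\xi_{t-1}$, so it is independent of $\mathcal F_s$. Set
$$R=\sum_{t\in J}|e_t|^2,\qquad r(n)=\mathbb ER.$$
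By time invariance, $r(n)$ does not depend on $s$. It is nondecreasing, and $r(1)=0$. Let $m\ge1$ be the largest $n$, up to the epoch length, with $r(n)\le1/200$.

*Step 1: long intervals.* By Cauchy–Schwarz and the conditional form of (1),
$$\mathbb E[W(J)|\mathcal F_s]\le\mathbb E[e^{2M(J)-2V(J)}|\mathcal F_s]^{1/2}\,\mathbb E[e^{-10V(J)}|\mathcal F_s]^{1/2}\le(1+20r(n))^{-1/4}.$$
Cutting $J$ into blocks of length $m+1$ and a remainder, we obtain
$$\mathbb E[W(J)|\mathcal F_s]\le\varrho^{\lfloor n/(m+1)\rfloor},\qquad\varrho=1.1^{-1/4}.\tag{6}$$

*Step 2: short intervals.* Let $n\le m$, and let $J_0\subseteq J_1\subseteq\dots\subseteq J$ be nonempty nested intervals. We claim that
$$\mathbb E\max_kW(J_k)\le C(|J_0|N)^{-1/2}.\tag{7}$$
Define $\bar M,\bar V$ from $\bar X$, and $M^e,V^e$ from $e$. Put
$$U_0=\max_k\big(\bar M(J_k)-2\bar V(J_k)\big),\qquad U_\pm=\max_{s\le t\le s+n}\big(\pm M^e((s,t])-4V^e((s,t])\big).$$

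Given $\mathcal F_s$, the summands of $\bar M$ are independent Gaussians and may be revealed in any order. Ville's inequality therefore gives $\Pr(U_0\ge x|\mathcal F_s)\le e^{-4x}$. It also gives $\Pr(U_\pm\ge x|\mathcal F_s)\le e^{-8x}$.

Now $M^e(J_k)\le U_++U_-+8R$ and $6|X_t|^2\ge3|\bar X_t|^2-6|e_t|^2$. Hence
$$\max_kW(J_k)\le e^{-\bar V(J_0)}\exp(U_0+U_++U_-+14R).$$
Conditionally on $\mathcal F_s$, we have $\mathbb Ee^{2U_0}\le2$, $\mathbb Ee^{6U_\pm}\le4$, and $\mathbb Ee^{84R}\le(1-168/200)^{-1/2}$. Hölder's inequality with exponents $2,6,6,6$ then bounds the conditional mean of the right side by $Ce^{-\bar V(J_0)}$. Since $\mathbb E\bar V(J_0)\ge|J_0|N-1/200$, inequality (1) gives (7).

*Step 3: the backward maximum.* We show that, for any $t_0$ in the epoch,
$$\mathbb E\max_{n\ge\alpha}W((t_0-n,t_0])\le C(\alpha N)^{-1/2},\tag{8}$$
where the intervals stay inside the epoch. Lengths $\alpha\le n\le m$ are covered by (7).

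For the others, put $h=\lceil m/2\rceil$ and group the lengths as $jh\le n<(j+1)h$, with $j\ge1$. Split each interval in group $j$ at $t_0-(j-1)h$. The earlier pieces are nested and have lengths between $h$ and $2h-1\le m$, so (7) applies to them.

The later piece is common to the whole group. Since $m+1\le3h$, inequality (6) bounds its conditional mean, given the past, by $\varrho^{\lfloor(j-1)/3\rfloor}$. Only groups with $(j+1)h>\alpha$ occur. Their total contribution is at most
$$C(hN)^{-1/2}e^{-c\alpha/h}\le C(\alpha N)^{-1/2},$$
which proves (8).

*Step 4: conclusion.* In epoch 1, apply Markov's inequality to (8) with $t_0=\tau$. In epoch 2, $W(I_n)$ is a supermartingale, so the probability is at most $\mathbb EW(I_\alpha)$. This is bounded by (8) with $t_0=\tau+\alpha$. □

#### 7.1.2 Theorem 1

*Proof.* We may assume $\eta\le K/50$, since otherwise the bound is trivial.

In terms of $\xi_t$, a frozen model predicts a law $\mathcal N(a_t,S)$, where $a_t$ is linear in $H_t$. With $b_t=S^{-1}a_t$, its log-likelihood ratio to the true model is
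$$-u_t+\langle b_t,\xi_t\rangle-\tfrac12b_t^\top Sb_t,\qquad u_t=\tfrac12\xi_t^\top(S^{-1}-I)\xi_t+\tfrac12\log\det S.$$
The $u_t$ are i.i.d. If $s_j$ are the eigenvalues of $S$, then
$$\kappa:=\mathbb Eu_t=\tfrac12\sum_j(s_j^{-1}-1+\log s_j),\qquad\operatorname{Var}u_t=\tfrac12\sum_j(s_j^{-1}-1)^2.$$
The divergence of this model at time $t$ is $\kappa+\frac12\mathbb E\,b_t^\top Sb_t$.

Call the model *moderate* if all $s_j\in[1/2,2]$. Then $\operatorname{Var}u_t\le8\kappa$, because $x-1-\log x\ge(x-1)^2/8$ on $[1/2,2]$. A model that is not moderate has $\kappa>0.09$, so the right model is moderate. We use primes for the right model and unprimed symbols for the wrong one.

*Case 1: the wrong model is moderate.* Define
$$X_t=\big(b_t-b'_t,\sqrt{\kappa+\kappa'}\big),\qquad X'_t=\big(b'_t,\sqrt{\kappa'}\big),\qquad\tilde u_t=(u'_t-\kappa')-(u_t-\kappa).$$
By (3), $\kappa'+\frac14\mathbb E|b'_t|^2\le\eta$ and $\kappa+\mathbb E|b_t|^2\ge K$. It follows that
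$$\mathbb E|X'_t|^2\le4\eta,\qquad\mathbb E|X_t|^2\ge K/2-4\eta\ge K/4,\qquad\operatorname{Var}\tilde u_t\le16(\kappa+\kappa').$$
Using $|b_t|^2\ge\frac12|b_t-b'_t|^2-|b'_t|^2$, we get
$$\begin{aligned}\lambda_t&\le u'_t-u_t+\langle b_t-b'_t,\xi_t\rangle-\tfrac14|b_t|^2+|b'_t|^2\\&\le\tilde u_t+\langle X_t,\xi_t\rangle+2|X'_t|^2-\tfrac18|X_t|^2.\end{aligned}$$

Write $\tilde U_n=\sum_{t\in I_n}\tilde u_t$. Then (4) implies that, for some $n\ge\alpha$, one of $M(I_n)$, $2V'(I_n)$, and $\tilde U_n$ is at least $V(I_n)/24$. Lemma 3 bounds the probability of the first event by $C(\alpha K)^{-1/2}$. Lemma 2 bounds that of the second by $CL\sqrt{\eta/K}$.

If $\kappa+\kappa'=0$, then $\tilde U_n=0$, and the third event is null by (1). Otherwise, use $V(I_n)\ge n(\kappa+\kappa')$. An occurrence at an index in $[n,2n]$ then implies
$$\sqrt{V(I_n)}\le\frac{24\max_{k\le2n}|\tilde U_k|}{\sqrt{n(\kappa+\kappa')}}.$$
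The right side is an envelope. Its second moment is at most $C$, by Doob's inequality for i.i.d. sums. Lemma 1 bounds the probability by $C(nK)^{-1/2}$. Summing over $n=\alpha,2\alpha,4\alpha,\dots$ completes this case.

*Case 2: the wrong model is not moderate.* Write $\lambda_t=w_t+z_t$. Here $w_t$ is the log-ratio of the wrong model to the true one, and $z_t$ is the log-ratio of the true model to the right one.

The formula for the Hellinger affinity of two Gaussians gives
$$\mathbb E[e^{w_t/2}|\mathcal F_{t-1}]\le\prod_j\left(\frac{2\sqrt{s_j}}{1+s_j}\right)^{1/2}\le(8/9)^{1/4}\le e^{-1/40}.$$
Thus $\Pr(\sum_{I_n}w_t\ge-n/40)\le e^{-n/80}$. The sum of these bounds over $n\ge\alpha$ is at most $C(\alpha K)^{-1/2}$.

Outside these events, (4) requires $n^{-1}\sum_{I_n}z_t^+\ge1/40$ for some $n$. Since $\log x\le x-1$, the conditional mean of $z_t^-$ is at most the total variation distance between the true and right models. Pinsker's inequality then gives $\mathbb Ez_t^+\le\eta+\sqrt{\eta/2}\le2\sqrt\eta$.

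In the stationary case, apply the maximal ergodic inequality. In general, apply Markov's inequality on each dyadic range of $n$. The resulting bound is $CL\sqrt\eta\le CL\sqrt{\eta/K}$.

Adding the bounds for the two epochs proves the theorem. □

### 7.2 Proof of Theorem 2

*Proof.* Let $Y_t=(G_t,O_t)\in\mathbb R^2\times\mathbb R$, where
$$G_t=\rho G_{t-1}+\sqrt{1-\rho^2}\,\zeta_t,\qquad O_t=\theta^\top G_{t-1}+\omega_t,\qquad0<\rho<1.$$
The variables $G_0$, $\zeta_t$, and $\omega_t$ are independent standard Gaussians. The four models differ only in $\theta$:
$$\theta_1=0,\qquad\hat\theta_1=(0,\sqrt{2\eta}),\qquad\theta_2=\hat\theta_2=(\sqrt{2K},0).$$
They are stable, and their residuals are stationary within each epoch. The right and wrong divergences are $\eta$ and $K$ in epoch 1, and $0$ and $K+\eta$ in epoch 2. For fixed $T$, as $\rho\to1$, the path $G_{0:T}$ converges in law to a constant standard Gaussian vector $(g_1,g_2)$.

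(a) An estimator with error less than $\alpha$ distinguishes $\tau=1$ from $\tau=2\alpha+1$. The path of $G$ has the same law under both hypotheses. Given that path, they differ by a Gaussian mean shift whose norm converges in law to $2\sqrt{\alpha K}|g_1|$. With $\Phi$ the standard normal distribution function, the smallest possible sum of the two testing errors tends to
$$\mathbb E\,2\Phi\big(-\sqrt{\alpha K}|g_1|\big)=\Pr\big(|g_2|\ge\sqrt{\alpha K}|g_1|\big)=\tfrac2\pi\arctan\big((\alpha K)^{-1/2}\big).$$
Since $1/\pi>1/4$, the claim holds for $\rho$ near 1.

(b) Take $T=\tau+1$ and consider the limit $\rho=1$. Given $(g_1,g_2)$, the increments of $\ell$ in epoch 1 are i.i.d. with mean $Kg_1^2-\eta g_2^2$. This mean is negative with probability $\frac2\pi\arctan\sqrt{\eta/K}$.

On that event, $\max_{|k-\tau|<\alpha}\ell(k)<0=\ell(0)$ with probability tending to one as $\tau\to\infty$. This strict inequality forces a miss and defines an open event. Choosing $\tau$ large and then $\rho$ near 1 proves the claim. □

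**The factor $L$.** Take order $p=T$ and regress $O_t$ on $G_{t-T}$, so that the initial history can store any Gaussian path. Going backward from $\tau$, make this path constant on each of $j$ blocks, with independent standard Gaussian values. Let each block be sufficiently long compared with $\alpha$ and with all nearer blocks. The argument in (b) then applies to each block. The failure probability is at least $1-(1-\frac2\pi\arctan\sqrt{\eta/K})^j$, up to an arbitrarily small loss. Since $j$ is arbitrary, $L$ cannot be a constant without stationarity.

### 7.3 Proof of Theorem 3

*Proof.* In epoch $i$, let $X_t=\Sigma^{-1/2}(B_{3-i}-B_i)H_t$ and $h_t=\Gamma^{-1/2}H_t$. Then $\mathbb E|X_t|^2\ge2K$ and $\mathbb E|h_t|^2\le q$.

On $\mathcal G$, the wrong and right models predict means $X_t+Eh_t$ and $E'h_t$ for $\xi_t$, where $\|E\|_F,\|E'\|_F\le\sqrt\eta$. Hence
$$\begin{aligned}\lambda_t&=\tfrac12|\xi_t-E'h_t|^2-\tfrac12|\xi_t-X_t-Eh_t|^2\\&\le\langle X_t,\xi_t\rangle+\eta|h_t|^2+\langle(E-E')h_t,\xi_t\rangle-\tfrac14|X_t|^2.\end{aligned}$$

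Put $F_n=\|\sum_{I_n}\xi_th_t^\top\|_F$. On $\mathcal G$, (4) implies that, for some $n\ge\alpha$, one of $M(I_n)$, $\eta\sum_{I_n}|h_t|^2$, and $2\sqrt\eta F_n$ is at least $V(I_n)/12$. None of these quantities involves the fitted models. Lemmas 3 and 2 bound the probabilities of the first two events by $C(\alpha K)^{-1/2}$ and $C\log_2(2T)\sqrt{q\eta/K}$.

The third event is null if $\eta=0$, so assume $\eta>0$. An occurrence at an index in $[n,2n]$ implies $V(I_n)\le Z:=24\sqrt\eta\max_{k\le2n}F_k$.

Each sum defining $F_k$ is a difference of two values of the forward martingale on $I_{2n}$. Doob's inequality gives $(\mathbb EZ^2)^{1/2}\le s^2:=C\sqrt{\eta ndq}$. Moreover, $\sqrt Z\le(s+Z/s)/2$, and the right side is an envelope with second moment at most $s^2$.

Lemma 1 bounds the probability by $Cs/\sqrt{nK}$. Summing over $n=\alpha,2\alpha,\dots$ gives
$$C\left(\frac{dq\eta}{\alpha K^2}\right)^{1/4}\le C\left(\frac1{\sqrt{\alpha K}}+\sqrt{\frac{dq\eta}K}\right).\qquad\square$$

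### 7.4 Proof of Theorem 4

*Proof.* Let $r_t=P_{\phi_2}(Y_t|H_t)/P_{\phi_1}(Y_t|H_t)$ and $\Lambda=\log(1/\varepsilon)$.

*Upper bound.* After the change, the products of $1/r_t$ form a supermartingale. Conditioning on the first factor and applying Ville's inequality gives
$$\Pr(\hat\tau>\tau)\le\mathbb E\min(1,1/r_{\tau+1})=\varepsilon.$$

If $\hat\tau<\tau$, then for any $x>0$, some backward average of $f_t=(1+x^{-1}\log r_t)^+$ is at least one. By the maximal ergodic inequality, $\Pr(\hat\tau<\tau)\le\mathbb Ef_t$.

When $r_t\le1$, we have $f_t\le e^xr_t$. When $r_t>1$, we have $f_t\le1+(\Lambda+\varepsilon r_t)/x$. Before the change, $\mathbb E\min(1,r_t)=\varepsilon$ and $\mathbb Er_t\le1$. Therefore
$$\mathbb Ef_t\le\varepsilon\big(e^x+1+(\Lambda+1)/x\big).$$
The choice $x=\log\Lambda-2\log\log\Lambda$ gives the stated bound.

*Lower bound.* For small $\delta$, put
$$n+1=\left\lfloor\frac{\log(1/\delta)}{\log\log(1/\delta)}\right\rfloor,\qquad s=\delta^{1/(n+1)}.$$
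Then $s\le1/\log(1/\delta)$, so $ns\to0$. The state consists of a counter in $\{0,\dots,n\}$ and a binary mark.

- From counter 0, model $\phi_1$ moves to 1 with probability $\delta$ and otherwise stays. Model $\phi_2$ always moves to 1. The new mark is 0.
- From counter $j\ge1$, both models move to $j+1$ modulo $n+1$. The new mark is 0 with probability one under $\phi_1$, and with probability $s$ under $\phi_2$.

Under $\phi_1$, each nonzero counter value has stationary probability $\delta/(1+n\delta)$. Hence $\varepsilon=\delta(1+ns)/(1+n\delta)\sim\delta$.

Suppose $\tau\ge n$ and the counter at time $\tau$ is $j\ge1$. The likelihood of the split $\tau-j$ is then $s^{j-1}/\delta>1$ times that of $\tau$. So $\hat\tau$ errs with probability at least $n\delta/(1+n\delta)$.

Maximum likelihood minimizes the error probability averaged over a uniform $\tau\in\{0,\dots,T\}$. Taking $T=n^2$, every estimator therefore has average error at least $(1-o(1))n\delta$, which matches the upper bound. □
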